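\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Ac}{\mathcal A}
\newcommand{\Lc}{\mathcal L}
\newcommand{\Oc}{\mathcal O}
\newcommand{\ind}{\mathbf 1}

\title[Global stabilization of the Burgers equation with anti-damping]{Global Stabilization of the Viscous Burgers Equation with Anti-Damping: A Sharp Threshold and Linear Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the equation $y_t+y\,\mathbf v\cdot\nabla y-\eta\Delta y+\nu_0y=f_s+u$, with $\mathbf v\ne0$ and Dirichlet conditions, in a bounded convex domain of dimension at most three. The control acts in an open set compactly contained in the domain. We ask how negative $\nu_0$ can be if every steady state, for every $f_s$, is to be globally stabilizable. The threshold is $-\eta\mu_D$, where $\mu_D$ is the first Dirichlet eigenvalue of the projection of the domain along $\mathbf v$. At or above it, every steady state is globally exponentially stable. Below it, there are a smooth steady state and an initial state that no control can bring close to each other. For every real $\nu_0$, we also prove that a steady state is globally stabilized at any prescribed rate by a linear feedback of finite rank, provided some non-linear feedback stabilizes it globally. The non-linear feedback must be Lipschitz on bounded sets, grow at most linearly and have an exponentially stable linearization. The linear feedback also stabilizes sufficiently fine conforming finite element approximations, for all initial data. In one dimension, with control on an interval, we characterize the globally stabilizable steady states by a shooting condition. It always holds when $f_s=0$.
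\end{abstract}
\maketitle

\section{Introduction}

A Riccati feedback acting in a small region stabilizes any steady state of the viscous Burgers equation locally, however unstable that state is. For large initial data the situation is different, because convection limits the influence of the control. This article studies when global stabilization of an unstable equation is possible, and what kind of feedback it requires.

\subsection{Model problem}
Let $\Omega\subset\R^d$, $d\le3$, be a bounded convex domain, and let $\Oc$ be a non-empty open set with $\overline\Oc\subset\Omega$. We regard $L^2(\Oc)$ as a subspace of $L^2(\Omega)$. Given $\eta>0$, $\nu_0\in\R$, $\mathbf v\in\R^d\setminus\{0\}$ and $f_s\in L^2(\Omega)$, consider
\[
y_t+y\,\mathbf v\cdot\nabla y-\eta\Delta y+\nu_0y=f_s+u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega,
\]
with a control $u\in L^2_{\rm loc}([0,\infty);L^2(\Oc))$. Let $y_s\in H^2(\Omega)\cap H^1_0(\Omega)$ be a steady state for $u=0$. After a rotation and a multiplication of $y$ by $|\mathbf v|$, we may assume that $\mathbf v\cdot\nabla=\partial_1$. Then $z=y-y_s$ satisfies
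\begin{equation}\label{main}
z'=\Ac z-z\partial_1z+u,\quad z(0)=z_0,\qquad \Ac z:=\eta\Delta z-\partial_1(y_sz)-\nu_0z .
\end{equation}
We compare a weak and a strong global property of $y_s$.
\begin{itemize}
\item[(R)] For every $z_0\in H^1_0(\Omega)$ there is a control such that $\inf_{t\geq0}\|z(t)\|_{L^2}=0$.
\item[(L)] For every $\omega>0$ there are a finite-rank operator $K\in\Lc(L^2(\Omega),L^2(\Oc))$ and a constant $M$ such that the feedback $u=Kz$ gives
\[
\|z(t)\|_{L^2}\le Me^{-\omega t}\|z_0\|_{L^2}\quad\text{for all }t\ge0\text{ and all }z_0\in H^1_0(\Omega).
\]
\end{itemize}
Clearly (L) implies (R). Write $x=(x_1,x')$ and let $D=\{x':x\in\Omega\}$ be the projection of $\Omega$ along $\mathbf v$. Let $\mu_D$ be the first Dirichlet eigenvalue of $-\Delta$ in $D$, with $\mu_D=0$ if $d=1$.

\subsection{Literature survey}
Akram \cite{Akram} stabilizes \eqref{main} locally at any rate by a Riccati feedback and analyses its finite element approximation. He works under the condition $\nu_0>C|\mathbf v|^2\eta^{-1}\|y_s\|_{H^2}^2$ and notes that it is not restrictive \cite[(3.4) and Remark 3.1]{Akram}. This is true of the local theory. Our question is what replaces that condition in the global theory. Other local results are in \cite{TBR}. Xiang, Xiao and Zhang \cite{XXZ} give a quantitative Riccati theory. For the two-dimensional Navier--Stokes equations it yields the rate $\omega$ in a ball of radius $e^{-C\sqrt\omega}$.

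For $d=1$ and $\nu_0=0$, Shirikyan \cite{Shi} proves global exponential stabilization by a localized control; see also \cite{DS}. Xiao and Zhang \cite{XZ} obtain global rapid boundary stabilization of dissipative one-dimensional equations. Coron and Xiang \cite{CX} use a time-varying non-linear feedback with three controls, one of which acts on the whole interval. Rodrigues \cite{Rod} obtains semiglobal results with actuators spread over the domain.

For $d=1$ and $\nu_0<0$, the model is the Burgers--Sivashinsky equation, whose free dynamics is studied in \cite{Goo,BKS}. Upper bounds on Burgers solutions that are independent of the control appear in \cite{Diaz,Shi}. They show that large targets cannot be reached, whereas our targets are steady states of the uncontrolled equation. Barriers and paths of steady states also govern reaction--diffusion equations with constrained controls \cite{RZ}. Minimization of a principal eigenvalue over drifts of unrestricted direction is studied in \cite{HRR}.

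\subsection{Contributions}
First, we find the threshold. If $\nu_0\ge-\eta\mu_D$, every steady state is globally exponentially stable (Theorem \ref{th:stable}). If $\nu_0<-\eta\mu_D$, even (R) fails for some smooth $f_s$ and $y_s$ (Theorem \ref{th:barrier}). The threshold depends on the direction of $\mathbf v$, but not on its length or on $\Oc$. For the unit square with $\mathbf v=(1,1)$, the geometry of the examples in \cite{Akram}, it equals $-\eta\pi^2/2$. By comparison, the zero state stays stable for $\nu_0>-2\eta\pi^2$.

Second, for every real $\nu_0$, we show that linear feedback does whatever non-linear feedback can do, within the class defined in Section \ref{sec:pre}. If such a feedback globally stabilizes $y_s$, or a state joined to $y_s$ by a Lipschitz path of controlled steady states, then (L) holds (Theorem \ref{th:linear}). The linear feedback writes measurements into highly oscillating modes supported in $\Oc$. The convection term then evaluates the non-linear law, and the feedback reads off the result.

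The same feedback stabilizes fine finite element approximations for all initial data (Theorem \ref{th:fem}). In \cite[Theorem 4.6]{Akram} such a bound is derived from an assumed dissipativity of the shifted closed-loop operator. We do not need that assumption. For a localized control and large $\omega$ it fails on fine meshes, as one sees by testing with a function that vanishes on $\Oc$.

Third, when $d=1$ and $\Oc$ is an interval, we settle the problem for each individual steady state and every $\nu_0$. Properties (R) and (L) are equivalent, and they hold exactly when two shooting problems do not blow up (Theorem \ref{th:1d}). In particular, every steady state of the unforced Burgers--Sivashinsky equation has property (L), whatever the number of its unstable modes.

Our feedback is obtained by compactness. It is not the Riccati feedback, and we give no bound on its rank or norm. For $d\ge2$ and $\nu_0<-\eta\mu_D$, we do not decide whether (R) implies (L).

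Several tools are borrowed. Slow motion along steady states is the method of Coron and Tr\'elat \cite{CT}, and we drive it by a form of reference governor \cite{GK}. The two-mode interaction in Subsection \ref{ss:lin} is a damped version of Tao's pump gate \cite{Tao}, and we identify its limit by Minty's monotonicity argument. Lemma \ref{lem:ridge} is a variant of approximation by ridge functions \cite{Cyb}, proved by Wiener's Tauberian argument.

\subsection{Organization}
Section \ref{sec:pre} contains notation and the comparison and compactness lemmas. Section \ref{sec:thr} establishes the threshold. Section \ref{sec:lin} constructs the linear feedback and treats finite elements. Section \ref{sec:1d} deals with one space dimension.

\section{Preliminaries}\label{sec:pre}

\noindent\textbf{Notations.} All functions are real. The norm of $L^2=L^2(\Omega)$ is $\|\cdot\|$, and $\langle\cdot,\cdot\rangle$ denotes its inner product or the pairing of $H^{-1}$ with $H^1_0$. We write $L^pX=L^p(0,T;X)$ and $w_\pm=\max(\pm w,0)$. Unless stated otherwise, a solution is a strong solution, that is, it belongs to $L^2(H^2\cap H^1_0)\cap H^1(0,T;L^2)$ for every $T$.

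A map $F$ between Hilbert spaces is \emph{admissible} if it is Lipschitz on bounded sets, satisfies $\|F(\xi)\|\le C\|\xi\|$, and is Fr\'echet differentiable at $0$. Put
\[
F_\lambda(\xi)=\lambda^{-1}F(\lambda\xi)\quad(\lambda>0),\qquad F_0=F'(0).
\]
Then $F_\lambda(\xi)$ is jointly continuous in $\lambda\geq0$ and $\xi$, and $\|F_\lambda(\xi)\|\le C\|\xi\|$.

A \emph{controlled steady state} is a function $Z\in H^2\cap H^1_0$ with $U(Z):=Z\partial_1Z-\Ac Z\in L^2(\Oc)$. Set $\Ac_Zw=\Ac w-\partial_1(Zw)$. We call $Z$ \emph{globally stabilizable} if there is an admissible $\Phi:L^2\to L^2(\Oc)$ such that $\Ac_Z+\Phi'(0)$ is exponentially stable and every solution of
\begin{equation}\label{Philoop}
w'=\Ac_Zw-w\partial_1w+\Phi(w)
\end{equation}
tends to $0$ in $L^2$. This is \eqref{main} with $z=Z+w$ and $u=U(Z)+\Phi(w)$.

We use the following known facts. For every $\omega\in\R$, the operator $\Ac_Z+\omega$ is stabilizable by controls in $L^2(\Oc)$, by the Hautus test and unique continuation \cite[Proposition 3.7]{Akram}. For a stabilizable linear system and $\beta>0$, the minimum of $\int_0^\infty(\beta\|w\|^2+\|u\|^2)\,dt$ is a bounded quadratic form $\langle\mathcal Pw_0,w_0\rangle$. It is attained by the exponentially stabilizing feedback $u=-\ind_\Oc\mathcal Pw$ \cite[Part V]{BDDM}. By Datko's theorem \cite[Part II]{BDDM}, a semigroup with $\|S(t)\|\le Ce^{Ct}$ and $\int_0^\infty\|S(t)w\|^2dt\le C\|w\|^2$ is exponentially stable, with constants that depend only on $C$.

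We also use Kato's inequality. Let $G\subset\Omega$ be open, let $w\in H^2(G)$ with $w_+\in H^1_0(G)$, and let $c,m\in H^1(G)\cap L^\infty(G)$ with $m\ge0$. Then
\begin{equation}\label{kato}
\int_{\{w>0\}}m\,\big(\eta\Delta w-\partial_1(cw)\big)\le\int_G\big(-\eta\nabla w_+\cdot\nabla m+c\,w_+\partial_1m\big).
\end{equation}
To prove it, multiply $\Delta w$ by $m\min(w_+/\delta,1)$, let $\delta\to0$, and note that $\ind_{\{w>0\}}\partial_1(cw)=\partial_1(cw_+)$.

\begin{Lemma}[well-posedness]\label{lem:wp}
Let $\lambda\ge0$ and $f\in L^2L^2$, and consider
\begin{equation}\label{forced}
z'=\Ac z-\lambda z\partial_1z+f .
\end{equation}
\begin{itemize}
\item[(a)] Each $z_0\in H^1_0$ gives a unique solution, and with $C$ independent of $\lambda$,
\begin{equation}\label{energy}
\tfrac{d}{dt}\|z\|^2+\eta\|\nabla z\|^2\le C\|z\|^2+2\langle f,z\rangle .
\end{equation}
This remains true if $f$ is an admissible function of $z$, or of $z$ and a scalar that obeys a differential equation with admissible right-hand side.
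\item[(b)] Every distributional solution in $L^\infty L^2\cap L^2H^1_0$ is a strong solution on $[\tau,T]$ for all $\tau>0$.
\end{itemize}
\end{Lemma}

\begin{proof}
(a) Local existence and uniqueness follow from maximal regularity and a contraction argument. Inequality \eqref{energy} holds because $\langle z\partial_1z,z\rangle=0$ and $y_s\in L^\infty$. Next, $\langle z\partial_1z,z^3\rangle=0$ and $|\langle f,z^3\rangle|\le C\|f\|\|z\|_{L^4}\|\nabla(z^2)\|$, so
\[
\tfrac d{dt}\|z\|_{L^4}^4\le C\|z\|_{L^4}^4+C\|f\|^2\|z\|_{L^4}^2 .
\]
Finally, $\|z\partial_1z\|\le C\|z\|_{L^4}\|\nabla z\|^{1/4}\|\Delta z\|^{3/4}$. Multiplication by $-\Delta z$ therefore bounds $\|\nabla z\|$ on bounded time intervals.

(b) Let $\tau$ be a Lebesgue point of $z\in L^2H^1_0$, and let $\tilde z$ be the strong solution starting from $z(\tau)$. The difference $w=z-\tilde z$ satisfies
\[
w_t-\eta\Delta w=g:=-\partial_1(cw)-\nu_0w,\qquad c=y_s+\lambda(z+\tilde z)/2 ,
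\]
and $g\in L^1L^{3/2}$. Mollify in time and multiply by the truncation of $w/\delta$ at $\pm1$. Remove the mollification, and then let $\delta\to0$. Since $c|w|\in W^{1,1}_0$ for almost every $t$, we obtain
$\frac d{dt}\|w\|_{L^1}\le\int g\operatorname{sgn}w=-\nu_0\|w\|_{L^1}$
in distributions. As $\tau$ is a Lebesgue point, $w=0$.
\end{proof}

\begin{Lemma}[comparison]\label{lem:comp}
Let $\Gamma=\Gamma(x')$ be smooth, and put $G_\delta=\{x\in\Omega:x_1<\Gamma-\delta\}$ and $G=G_0$. Let $W=\beta(t)W_*(x)$, where $\beta>0$ is $C^1$ and $W_*\in H^2(G_\delta)\cap C(\overline{G_\delta})$ for all $\delta>0$. Assume that $W_*$ is bounded below, is non-negative on $\partial\Omega$, and tends to $+\infty$ uniformly as $\Gamma-x_1\to0$. Assume also that
\[
W_t\ge\Ac W-W\partial_1W\quad\text{in }G .
\]
If $z$ solves \eqref{main}, $z_0\le W(0)$ in $G$, and $u\le0$ where $z>W$, then $z\le W$ in $G$ for all $t$.
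\end{Lemma}

\begin{proof}
Put $w=z-W$. On $\{w>0\}$ we have $|W_t|\le C(1+|z|)$ locally in time. So $\int_Gw_+$ is absolutely continuous, with derivative $\int_{\{w>0\}}w_t$. For almost every $t$ the function $z(t)$ is continuous on $\overline\Omega$, so $w_+\in H^1_0(G_\delta)$ for some $\delta>0$. Now \eqref{kato}, with $m=1$ and $c=y_s+(z+W)/2$, gives $\frac d{dt}\int_Gw_+\le-\nu_0\int_Gw_+$.
\end{proof}

The next lemma covers solutions of all amplitudes. Large amplitude corresponds to $\lambda=\infty$.

\begin{Lemma}[compactness]\label{lem:cpt}
Let $V_n\subset H^1_0$ be subspaces with $\operatorname{dist}_{H^1}(\phi,V_n)\to0$ for all $\phi\in C_c^\infty(\Omega)$. Let $p_n\in H^1(0,T;L^2)$ be bounded in $L^\infty L^2\cap L^2H^1_0$. Let $r_n\to0$ in $L^2L^4$, $f_n\rightharpoonup f$ in $L^2L^2$, and $0\le\lambda_n\to\lambda\in[0,\infty]$. Assume that
\begin{equation}\label{weak}
\langle p_n',\phi\rangle=\langle\Ac p_n+f_n,\phi\rangle+\tfrac{\lambda_n}2\langle(p_n+r_n)^2,\partial_1\phi\rangle\quad\text{for all }\phi\in V_n .
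\end{equation}
Then a subsequence converges in $L^2L^4$ to some $p$. If $\lambda<\infty$, then $p$ is a strong solution of \eqref{forced} on $[\tau,T]$ for all $\tau>0$. If $\lambda=\infty$, then $p=0$.
\end{Lemma}

\begin{proof}
By interpolation it suffices to prove convergence in $L^2L^2$. For $\phi\in C_c^\infty(\Omega)$, choose $\phi_n\in V_n$ with $\phi_n\to\phi$ in $H^1_0$.

If $\lambda<\infty$, then $\langle p_n,\phi_n\rangle$ is bounded in $W^{1,1}(0,T)$. Hence $\langle p_n,\phi\rangle$ is precompact in $L^2(0,T)$, first for these $\phi$ and then for all $\phi\in L^2$. Expanding in eigenfunctions of $\Delta$ and using the bound in $L^2H^1_0$, we see that $p_n$ is precompact in $L^2L^2$. Pass to the limit in \eqref{weak} and apply Lemma \ref{lem:wp}(b).

If $\lambda=\infty$, integrate \eqref{weak} in time and divide by $\lambda_n$. This shows that $m_n=\int_0^Tp_n^2\,dt$ satisfies $\partial_1m_n\to0$ in distributions. The sequence $m_n$ is bounded in $W^{1,3/2}_0(\Omega)$. Each weak limit $m$ lies in this space and has $\partial_1m=0$, so $m=0$. Thus $\int_\Omega m_n\to0$.
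\end{proof}

\begin{Lemma}[transfer of decay]\label{lem:tr}
For each $n$, let $\mathcal F_n$ be a family of functions $N:[0,\infty)\to[0,\infty)$ that is invariant under forward time shifts and positive multiples. Assume $N(t)\le e^{Ct}N(0)$, with $C\geq0$ independent of $n$. Assume that every sequence $N_k\in\mathcal F_{n_k}$ with $n_k\to\infty$ and $N_k(0)=1$ has a subsequence with
\begin{equation}\label{limsup}
\limsup_kN_k(t)\le Me^{-\omega t}\quad\text{for almost every }t>0,
\end{equation}
where $M,\omega>0$ are fixed. Then for each $\omega_1\in(0,\omega)$ there are $n_0$ and $M_1$ such that $N(t)\le M_1e^{-\omega_1t}N(0)$ for all $N\in\mathcal F_n$ and $n\ge n_0$.
\end{Lemma}

\begin{proof}
Choose $T\geq1$ with $Me^Ce^{-\omega(T-1)}<e^{-\omega_1T}$. Using \eqref{limsup} at a time in $(T-1,T)$ gives $\limsup N_k(T)<e^{-\omega_1T}$. By contradiction, $N(T)\le e^{-\omega_1T}N(0)$ on $\mathcal F_n$ for all large $n$. Now iterate.
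\end{proof}

\section{The threshold}\label{sec:thr}

\subsection{Global stability}

\begin{Theorem}[stability at and above the threshold]\label{th:stable}
Let $\nu_0\ge-\eta\mu_D$. For every steady state $y_s$ there are $M,\gamma>0$ such that all solutions of \eqref{forced} with $f=0$ and $\lambda\ge0$ satisfy $\|z(t)\|\le Me^{-\gamma t}\|z(0)\|$.
\end{Theorem}

\begin{proof}
Let $\varphi(x')>0$ be the first eigenfunction of $D$, with $\varphi=1$ if $d=1$. Let $\eta\beta=\|y_s\|_{L^\infty}+1$ and $\Theta_\pm=C_1-e^{\pm\beta x_1}$, with $C_1$ so large that $\Theta_\pm\ge1$ in $\Omega$. For some $\delta>0$,
\[
\eta\Theta_\pm''+y_s\Theta_\pm'\le-\beta e^{\pm\beta x_1}\le-\delta\Theta_\pm .
\]
Apply \eqref{kato} to $\pm z$ with $m=\varphi\Theta_\pm$ and $c=y_s+\lambda z/2$. Since $z\Theta_\pm'\le0$ where $\pm z>0$,
\[
\frac d{dt}\int\varphi\Theta_\pm z_\pm\le\int\varphi z_\pm\big(\eta\Theta_\pm''+c\,\Theta_\pm'-(\eta\mu_D+\nu_0)\Theta_\pm\big)\le-\delta\int\varphi\Theta_\pm z_\pm .
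\]
Thus $\|\varphi z(t)\|_{L^1}\le Ce^{-\delta t}\|z(0)\|$. By Ehrling's lemma, $\|z\|^2\le\epsilon\|\nabla z\|^2+C_\epsilon\|\varphi z\|_{L^1}^2$ for every $\epsilon>0$. Hence \eqref{energy} yields
\begin{equation}\label{ehr}
\tfrac d{dt}\|z\|^2\le-\|z\|^2+C\|\varphi z\|_{L^1}^2 ,
\end{equation}
and the theorem follows.
\end{proof}

\subsection{A barrier}

\begin{Theorem}[obstruction below the threshold]\label{th:barrier}
Let $\nu_0<-\eta\mu_D$. There are $f_s\in C_c^\infty(\Omega)$, a corresponding steady state $y_s\in C_c^\infty(\Omega)$, a datum $z_0\in C_c^\infty(\Omega)$ and $c_*>0$ such that the solution of \eqref{main} satisfies $\|z(t)\|\ge c_*$ for every control and every $t\ge0$.
\end{Theorem}

\begin{proof}
We construct a supersolution that is infinite on a surface shielding it from $\Oc$, and that is negative somewhere.

\smallskip\noindent\textbf{Step 1. The surface.} By convexity, $\Omega=\{x'\in D,\ \gamma_-(x')<x_1<\gamma_+(x')\}$ with $\gamma_\pm$ continuous in $D$. Choose a smooth domain $D'\Subset D$ with $\epsilon_0:=-\nu_0-\eta\mu_{D'}>0$. Let $\mathcal K\subset D$ be a compact set that contains $\overline{D'}$ and the projection of $\overline\Oc$. Take $\delta>0$ such that $\gamma_-+3\delta<\gamma_+$ on $\mathcal K$ and $x_1>\gamma_-+3\delta$ on $\overline\Oc$. Take a polynomial $\Gamma$ with $2\delta<\Gamma-\gamma_-<3\delta$ on $\mathcal K$. Then $G=\{x\in\Omega:x_1<\Gamma\}$ is disjoint from $\Oc$.

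Let $W_0=\kappa/(\Gamma-x_1)$. For large $\kappa$,
\begin{equation}\label{W0}
\eta\Delta W_0-W_0\partial_1W_0-\nu_0W_0\le\frac{C\kappa-\kappa^2}{(\Gamma-x_1)^3}<0\quad\text{in }G .
\end{equation}

\noindent\textbf{Step 2. An unstable drift.} Let $\varphi_0>0$ be a first eigenfunction of $D'$, and put $\varphi=\varphi_0+\varphi_0^2$. If $\varphi_0$ is normalized small enough, then $\varphi\le(\delta/2)^4$ and, by Hopf's lemma,
\[
\eta\Delta\varphi-\nu_0\varphi=\epsilon_0\varphi_0+2\eta|\nabla\varphi_0|^2+(\epsilon_0-\eta\mu_{D'})\varphi_0^2\ge c_0>0\quad\text{on }\overline{D'} .
\]
For $d=1$, take $\varphi$ to be a small positive constant. Put
\[
s=x_1-\Gamma+\delta,\qquad m=\varphi-s^4,\qquad \mathcal N=\{x:x'\in D',\ m(x)>0\}.
\]
Then $\mathcal N\Subset G$. Its boundary is smooth, because $\nabla m\ne0$ there. Fix a connected open set $G'$ with $\mathcal N\Subset G'\Subset G$. Choose $b\in C_c^\infty(G')$ such that $c:=W_0/2+b$ equals $-Rs$ on $\mathcal N$, and define
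\[
\Lc w=\eta\Delta w-\partial_1(cw)-\nu_0w,\qquad \Lc^*w=\eta\Delta w+c\,\partial_1w-\nu_0w .
\]
We fix $R$ so large that
\begin{equation}\label{sub}
\Lc^*m\ge c_0-Cs^2+4Rs^4>0\quad\text{in }\mathcal N .
\end{equation}
It follows that $\Lc^*\psi=0$ has no positive solution in $G'$. Indeed, $m/\psi$ would attain a positive maximum $\tau$ at a point of $\mathcal N$. At that point $\Lc^*(m-\tau\psi)\le0$, contrary to \eqref{sub}.

\smallskip\noindent\textbf{Step 3. The supersolution.} We claim that $\Lc(W_0+\zeta)<0$ on $\overline{G'}$ for some $\zeta\in C_c^\infty(G')$. Otherwise the Hahn--Banach theorem separates the affine space of these functions from the open cone of negative functions in $C(\overline{G'})$. This gives a non-zero measure $\psi\ge0$ on $\overline{G'}$ with
\[
\int\Lc\zeta\,d\psi=0\quad\text{for all }\zeta\in C_c^\infty(G'),\qquad\int\Lc W_0\,d\psi\ge0 .
\]
By elliptic regularity, $\psi$ is a smooth non-negative solution of $\Lc^*\psi=0$ in $G'$. By Step 2 and the strong maximum principle, it vanishes there. So $\psi$ is carried by $\partial G'$, where $\Lc W_0<0$ by \eqref{W0}. This is a contradiction.

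Thus $W=W_0+\zeta$ satisfies $\Lc W<0$ in all of $G$. Green's formula gives
\[
0>\int_{\mathcal N}m\,\Lc W=\int_{\mathcal N}W\Lc^*m+\eta\int_{\partial\mathcal N}W|\nabla m| ,
\]
so $W$ is negative somewhere.

\smallskip\noindent\textbf{Step 4. The steady state.} Put $y_s=b-\zeta/2$, and define $f_s$ by the stationary equation. Since $y_s+W/2=c$, we have $\Ac W-W\partial_1W=\Lc W<0$ in $G$. Take $z_0=\zeta$, so that $z_0<W$ in $G$. Every control vanishes in $G$, so Lemma \ref{lem:comp} gives $z(t)\le W$ there. Hence $\|z(t)\|\ge\|W_-\|_{L^2(G)}>0$.
\end{proof}

\section{Stabilization by linear feedback}\label{sec:lin}

In this section $\nu_0\in\R$ is arbitrary. We make the following assumption.
\begin{itemize}
\item[(H)] There is a Lipschitz path $[0,1]\ni\sigma\mapsto Z_\sigma\in H^2\cap H^1_0$ of controlled steady states such that $Z_0=0$ and $Z_1$ is globally stabilizable, by a feedback $\Phi$.
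\end{itemize}
The constant path is allowed. We first build a feedback with one memory variable. We then remove the memory, reduce the feedback to a special form, and finally make it linear.

An admissible $F:L^2\to L^2(\Oc)$ has \emph{global rate} $\omega$ if there is $M$ such that, for all $\lambda\ge0$, all solutions of
\begin{equation}\label{loop}
z'=\Ac z-\lambda z\partial_1z+F_\lambda(z)
\end{equation}
satisfy $\|z(t)\|\le Me^{-\omega t}\|z(0)\|$. We use the same term for an admissible pair $(F,H)$ and the system
\begin{equation}\label{dyn}
z'=\Ac z-\lambda z\partial_1z+F_\lambda(z,\theta),\qquad\theta'=H_\lambda(z,\theta),\qquad\theta(t)\in\R,
\end{equation}
with the norm $(\|z\|^2+\theta^2)^{1/2}$. Dividing a solution by $\rho>0$ replaces $\lambda$ by $\lambda\rho$. So the norms of all solutions form a family with the invariance required in Lemma \ref{lem:tr}.

We apply that lemma to sequences of solutions with initial norm $1$ and with $\lambda_n\to\lambda\in[0,\infty]$. Subsequences, including diagonal ones as $T\to\infty$, are not relabelled. A limit has norm at most $e^{C\tau}$ at time $\tau$. If it solves a system of global rate $\omega$ for $t>0$, then letting $\tau\to0$ shows that its norm is at most $Me^{-\omega t}$.

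\subsection{A feedback with memory}

\begin{Lemma}[gains along the path]\label{lem:gain}
For each $\omega>0$ there is a Lipschitz family $K_\sigma\in\Lc(L^2,L^2(\Oc))$ with $K_1=0$ such that $\Lc_\sigma=\Ac_{Z_\sigma}+\Phi'(0)+K_\sigma$ satisfies
\[
\|e^{t\Lc_\sigma}\|\le Me^{-(\gamma+(1-\sigma)\omega)t}\quad\text{for }0\le\sigma\le1 ,
\]
with constants $M,\gamma>0$.
\end{Lemma}

\begin{proof}
Put $\mathcal M_\sigma=\Ac_{Z_\sigma}+\Phi'(0)+(1-\sigma)\omega$. It is stabilizable, since a control can cancel $\Phi'(0)$. Moreover, $\|(\mathcal M_\sigma-\mathcal M_{\sigma'})w\|\le C|\sigma-\sigma'|\|\nabla w\|$. Suppose that $\|K\|\le M$ and $\|e^{t(\mathcal M_\sigma+K)}\|\le Me^{-\gamma t}$. An energy estimate on a long fixed interval, followed by iteration, gives
\begin{equation}\label{pert}
\|e^{t(\mathcal M_{\sigma'}+K)}-e^{t(\mathcal M_\sigma+K)}\|\le C|\sigma-\sigma'|e^{-\gamma t/2}\quad\text{for }|\sigma-\sigma'|\le1/C,
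\end{equation}
with $C=C(M,\gamma)$.

For $\sigma<1$, let $\mathcal P_\sigma$ be the Riccati operator of $\mathcal M_\sigma$ for the cost $\int_0^\infty((1-\sigma)\|w\|^2+\|u\|^2)\,dt$. By \eqref{pert}, the optimal feedback for $\sigma$ has bounded cost for nearby parameters. So $\mathcal P_\sigma$ is locally bounded on $[0,1)$. By Datko's theorem, the optimal closed loops are locally uniformly exponentially stable. Using the optimal feedback for each of two nearby parameters as a competitor for the other, we get $\|\mathcal P_\sigma-\mathcal P_{\sigma'}\|\le C|\sigma-\sigma'|$ locally.

Since $\mathcal M_1$ is exponentially stable, the competitor $u=0$ gives $\|\mathcal P_\sigma\|\le C(1-\sigma)$ near $\sigma=1$. Thus $-\ind_\Oc\mathcal P_\sigma$ extends to a continuous family of stabilizing gains on $[0,1]$ that vanishes at $1$. Exponential stability persists under small perturbations, so it is uniform on this compact interval. A sufficiently fine piecewise affine interpolant is the required $K_\sigma$.
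\end{proof}

\begin{Proposition}\label{pr:dyn}
For each $\omega>0$ there is an admissible pair $(F,H)$, with $H+\omega\theta$ bounded, that has every global rate $\omega_1\in(0,\omega)$.
\end{Proposition}

\begin{proof}
\textbf{Step 1. Tracking.} Let $\sigma(t)\in[0,1]$ be Lipschitz. Put $w=z-Z_\sigma$ and use the control $U(Z_\sigma)+\Phi(w)+K_\sigma w$ in \eqref{main}. Then
\[
w'=\Ac_{Z_\sigma}w-w\partial_1w+\Phi(w)+K_\sigma w-\tfrac d{dt}Z_\sigma .
\]
We claim that there are $T,\rho,\kappa>0$ and $C_0\geq1$ such that, for $0<s\le\rho$,
\begin{equation}\label{track}
\|w(0)\|\le s,\ \ |\sigma'|\le\kappa s\quad\Longrightarrow\quad\sup_{[0,T]}\|w\|\le C_0s,\ \ \|w(T)\|\le s/2 .
\end{equation}
For $\kappa\le1$ the first bound is the energy estimate. Suppose that the second fails for a fixed $T\geq1$ and $\rho=\kappa=1/n$, for all $n$. Apply Lemma \ref{lem:cpt} to $w_n/s_n$, with $\lambda_n=s_n\to0$ and with the additional terms included in $f_n$. The functions $\sigma_n$ tend to a constant $\sigma_*$, and the limit solves $p'=\Lc_{\sigma_*}p$. As in Lemma \ref{lem:tr}, $\limsup\|w_n(T)\|/s_n\le Me^Ce^{-\gamma(T-1)}$. For large $T$ this is a contradiction.

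\smallskip\noindent\textbf{Step 2. The feedback.} Let $\epsilon=\kappa\rho/(2C_0)$. Let $\chi:[0,\infty)\to[0,1]$ be Lipschitz, with $\chi=0$ on $[0,\frac12]$ and $\chi=1$ on $[1,\infty)$. Let $g$ be a Lipschitz function with $\theta g(\theta)<0$ for $\theta\ne0$ and $|g|\le\epsilon/2$ on $[-2,2]$. We also require $g=-\omega\theta$ near $0$ and for $|\theta|\ge3$. With $\sigma=\min(1,(\theta-1)_+)$ and $w=z-Z_\sigma$, define
\[
F(z,\theta)=U(Z_\sigma)+\Phi(w)+K_\sigma w,\qquad H(z,\theta)=g(\theta)+\epsilon\chi(\|w\|/\rho).
\]
This pair is admissible. Its linearized system is $z'=\Lc_0z$, $\theta'=-\omega\theta$.

Consider a solution of \eqref{dyn} with $\lambda=1$. It satisfies $|\sigma'|\le\epsilon$. If $\|w\|>\rho$ for all $t$, then $\theta'\ge\epsilon/2$ whenever $\theta\le2$. So eventually $\sigma=1$, and $w$ solves \eqref{Philoop} with $Z=Z_1$. Then $w\to0$, a contradiction.

Hence $\|w\|\le\rho$ at some time. Iterating \eqref{track} with $s=\max(2^{-j}\rho,\epsilon/\kappa)$ shows that eventually $\|w\|\le\rho/2$. From then on $\theta'=g(\theta)$, so $\theta\to0$ and eventually $\sigma=0$. A further iteration of \eqref{track} gives $z\to0$.

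\smallskip\noindent\textbf{Step 3. Uniformity.} Let $N=(\|z\|^2+\theta^2)^{1/2}$, so that $N(t)\le e^{Ct}N(0)$ for all $\lambda$. By Lemma \ref{lem:cpt}, normalized solutions with $\lambda_n\to0$ converge to a solution of the linearized system. If $\lambda_n\to\infty$, then $z_n\to0$, and $\theta_n$ tends to a solution of $\theta'=-\omega\theta$ because $H_\lambda+\omega\theta=O(1/\lambda)$. In both cases \eqref{limsup} holds. The proof of Lemma \ref{lem:tr} therefore gives $T_1$ and $0<r<R$ such that, for $\lambda=1$,
\begin{equation}\label{step}
N(T_1)\le e^{-\omega_1T_1}N(0)\quad\text{if }N(0)\le r\text{ or }N(0)\ge R .
\end{equation}

There is also an integer $j_0$ such that $N(0)\le R$ implies $N(jT_1)\le r$ for some $j\le j_0$. Otherwise there are solutions with $N_n(0)\le R$ and $N_n\ge e^{-CT_1}r$ on $[0,nT_1]$. Their limit would be a solution that does not tend to zero, contrary to Step 2. So along any solution the inequality in \eqref{step} fails on at most $j_0$ of the intervals $[jT_1,(j+1)T_1]$. This gives the rate $\omega_1$ for $\lambda=1$, and by scaling for all $\lambda>0$. The case $\lambda=0$ is the linearized system.
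\end{proof}

\subsection{Removal of the memory}

\begin{Proposition}\label{pr:static}
For each $\omega_2>0$ there is an admissible feedback $L^2\to L^2(\Oc)$ with global rate $\omega_2$.
\end{Proposition}

\begin{proof}
Take $(F,H)$ from Proposition \ref{pr:dyn}, with $\omega>\omega_1>\omega_2$. We store $\theta$ in a small part of the state. Let $B_n\subset\Oc$ be concentric balls whose radii tend to zero. Choose $e_n\in C_c^\infty(B_n)$ with $\|e_n\|=1$ and $\int e_n=0$. Let $\Pi_n$ be the orthogonal projection onto $\R e_n$. Let $Q_n$ be the orthogonal projection onto the functions in $L^2(B_n)$ with mean zero.

Write $z=p+\theta e_n$ with $p\perp e_n$, put $k_n=n\|\partial_1e_n\|_{L^\infty}^2$, and define $F^n$ by
\[
\Ac z+F^n(z)=(I-\Pi_n)\big(\Ac p+F(p,\theta)\big)-k_nQ_np+H(p,\theta)e_n .
\]
The operators $\Ac\Pi_n$ and $\Pi_n\Ac$ extend to bounded operators on $L^2$ with range in $L^2(\Oc)$. So $F^n$ is admissible and takes values in $L^2(\Oc)$. Since $Q_np\perp e_n$, solutions of \eqref{loop} with the feedback $F^n$ satisfy
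\begin{equation}\label{en2}
\tfrac d{dt}\|z\|^2+\eta\|\nabla p\|^2+2k_n\|Q_np\|^2\le C\|p\|\|z\|+2\theta H_\lambda(p,\theta),
\end{equation}
uniformly in $n$ and $\lambda$.

Consider normalized solutions $z_n=p_n+\theta_ne_n$. Let $V_n$ consist of the functions in $H^1_0$ that are constant on $B_n$. A cut-off near the common centre shows that these spaces approximate $C_c^\infty(\Omega)$ in $H^1$. Equation \eqref{weak} holds with $r_n=0$ and $f_n=F_{\lambda_n}(p_n,\theta_n)$. Moreover,
\[
\theta_n'=H_{\lambda_n}(p_n,\theta_n)+\tfrac{\lambda_n}2\langle z_n^2,\partial_1e_n\rangle .
\]
On $B_n$, the function $z_n-Q_np_n$ is a constant plus $\theta_ne_n$, so its square is orthogonal to $\partial_1e_n$. Hence
\[
|\langle z_n^2,\partial_1e_n\rangle|\le3\|\partial_1e_n\|_{L^\infty}\|z_n\|\|Q_np_n\| ,
\]
which tends to zero in $L^2(0,T)$ by \eqref{en2}.

If $\lambda<\infty$, Lemma \ref{lem:cpt} shows that $(p_n,\theta_n)$ converges to a solution of \eqref{dyn}. If $\lambda=\infty$, then $p_n\to0$, and \eqref{en2} gives $\frac d{dt}\|z_n\|^2\le-2\omega\|z_n\|^2+o(1)$, with an error that tends to zero in $L^1(0,T)$. In both cases \eqref{limsup} holds with the rate $\omega_1$. By Lemma \ref{lem:tr}, $F^n$ has global rate $\omega_2$ for large $n$.
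\end{proof}

\subsection{Reduction to ridge functions}
Define $\alpha:\R\to\R$ by $\alpha(s)+\alpha(s)^3=s$. Both $\alpha$ and $\alpha^2$ are smooth and globally Lipschitz. For continuous $g:\R^m\to\R$, put $[g]=\sup_{\xi\ne0}|g(\xi)|/|\xi|$.

\begin{Lemma}\label{lem:ridge}
Let $\mathcal Y$ be the closed span, in the norm $[\,\cdot\,]$, of the functions $\alpha(\ell\cdot\xi)$ and $\alpha(\ell\cdot\xi)^2$ with $\ell\in\R^m$. Then $\mathcal Y$ contains every bounded continuous $g$ that vanishes at $0$ and is differentiable there.
\end{Lemma}

\begin{proof}
Let $m=1$. After subtracting $g'(0)\alpha$, we may assume that $g(s)/s\to0$ as $|s|\to0$ and as $|s|\to\infty$. The map $g\mapsto e^{-t}g(e^t)$ is an isometry from the even functions of this kind onto $C_0(\R)$, and likewise from the odd ones. It turns dilations into multiples of translations.

The images of $\alpha(s)^2$ and $\alpha(s)-\alpha(2s)/2$ are non-zero and decay exponentially. Their Fourier transforms are therefore analytic and have only isolated zeros. A finite measure that annihilates all translates of either image thus has zero Fourier transform. So the translates of each image span a dense subspace of $C_0(\R)$, and the case $m=1$ follows.

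For general $m$, it follows that $\sin(\ell\cdot\xi)$ and $\cos(\ell\cdot\xi)-1$ belong to $\mathcal Y$. They are Lipschitz functions of $\ell$ in the norm $[\,\cdot\,]$. If $g\in C_c^\infty(\R^m)$ and $g(0)=0$, then
$g=(2\pi)^{-m}\int\hat g(\ell)(e^{i\ell\cdot\xi}-1)\,d\ell$
is a Bochner integral in this norm, so $g\in\mathcal Y$. For general $g$, subtract a function of this kind with the same derivative at $0$. The remainder divided by $|\xi|$ lies in $C_0(\R^m\setminus\{0\})$, where $C_c^\infty(\R^m\setminus\{0\})$ is dense.
\end{proof}

\begin{Proposition}\label{pr:ridge}
For each $\omega>0$ there is a feedback of global rate $\omega$ of the form
\begin{equation}\label{net}
F(z)=\sum_{j=1}^J\Big(\alpha(\langle z,\psi_j\rangle)\,g_j+\alpha(\langle z,\psi_j\rangle)^2\,\tilde g_j\Big),\qquad\psi_j\in L^2,\quad g_j,\tilde g_j\in L^2(\Oc).
\end{equation}
\end{Proposition}

\begin{proof}
By Proposition \ref{pr:static}, some admissible $\widetilde F$ has global rate $\omega+1$. Let $P_n$ and $R_n$ be finite-rank orthogonal projections of $L^2$ and $L^2(\Oc)$ that converge strongly to the identity. Lemma \ref{lem:ridge} gives $F^n$ of the form \eqref{net} with
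\[
\big\|F^n(z)-\big(1-\chi(\|P_nz\|/n)\big)R_n\widetilde F(P_nz)\big\|\le\|z\|/n\quad\text{for all }z .
\]
These maps have a common linear growth bound. Also, $F^n_{\lambda_n}(z_n)\to\widetilde F_\lambda(z)$ whenever $z_n\to z$ and $\lambda_n\to\lambda<\infty$. By Lemma \ref{lem:cpt}, normalized solutions for $F^n$ converge either to zero or to a solution for $\widetilde F$. Lemma \ref{lem:tr} completes the proof.
\end{proof}

\subsection{The linear feedback}\label{ss:lin}

\begin{Proposition}\label{pr:lin}
If a feedback $F$ of the form \eqref{net} has global rate $\omega$, then for each $\omega_1\in(0,\omega)$ some finite-rank $K\in\Lc(L^2,L^2(\Oc))$ has global rate $\omega_1$.
\end{Proposition}

\begin{proof}
\textbf{Step 1. An algebraic system.} For $q=(a_j,b_j)_{j\le J}\in\R^{2J}$ and $p\in L^2$, put
\[
\Lambda(q)=(a_jb_j,-a_j^2)_j,\qquad\mathcal Sp=(\langle p,\psi_j\rangle,0)_j,\qquad\mathcal Gq=\sum_j(a_jg_j+b_j\tilde g_j).
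\]
Note that $\Lambda(q)\cdot q=0$. For $\lambda\ge0$, the equation
\begin{equation}\label{alg}
\bar q+\lambda\Lambda(\bar q)=\mathcal Sp
\end{equation}
means that $\bar b_j=\lambda\bar a_j^2$ and $\bar a_j+\lambda^2\bar a_j^3=\langle p,\psi_j\rangle$. Its unique solution is a Lipschitz function of $p$, and $\mathcal G\bar q=F_\lambda(p)$. Writing $q-\bar q=(\tilde a_j,\tilde b_j)_j$, we find
\begin{equation}\label{mono}
\big(q+\lambda\Lambda(q)-\mathcal Sp\big)\cdot(q-\bar q)=\sum_j\big(\tilde a_j^2+\tilde b_j^2+\lambda^2\bar a_j^2\tilde a_j^2-\lambda\bar a_j\tilde a_j\tilde b_j\big)\ge\tfrac34|q-\bar q|^2 .
\end{equation}

\noindent\textbf{Step 2. Definition of the feedback.} Choose $\vartheta_1,\dots,\vartheta_J\in C_c^\infty(\Oc)$ with disjoint supports and $\int\vartheta_j^3=4$. Define
\[
E_nq=n^{-1/3}\sum_j\vartheta_j(x)\,S_j(nx_1),\qquad S_j(s)=a_j\sin s-b_j\sin2s .
\]
The matrix $n^{2/3}E_n^*E_n$ tends to a positive diagonal matrix. Let $\Pi_n$ now be the orthogonal projection onto the range of $E_n$. Write $z=p+E_nq$ with $\Pi_np=0$, and define $K_n$ by
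\begin{equation}\label{Kn}
(\Ac+K_n)z=(I-\Pi_n)(\Ac p+\mathcal Gq)+E_n(E_n^*E_n)^{-1}(\mathcal Sp-q).
\end{equation}
As before, $\Ac\Pi_n$ and $\Pi_n\Ac$ are bounded and have range in $L^2(\Oc)$. So $K_n\in\Lc(L^2,L^2(\Oc))$, and $K_n$ has finite rank.

The inner product of \eqref{Kn} with $z$ is $\langle\Ac p+\mathcal Gq,p\rangle+(\mathcal Sp-q)\cdot q$. Hence solutions of \eqref{loop} with the feedback $K_n$ satisfy
\begin{equation}\label{en3}
\tfrac d{dt}\|z\|^2+\eta\|\nabla p\|^2+|q|^2\le C\|z\|^2 ,
\end{equation}
uniformly in $n$ and $\lambda$.

\smallskip\noindent\textbf{Step 3. Compactness.} Consider normalized solutions $z_n=p_n+r_n$, where $r_n=E_nq_n$. By \eqref{en3}, $q_n\rightharpoonup q$ in $L^2(0,T)$ and $r_n\to0$ in $L^2L^\infty$. For $\phi\in C_c^\infty(\Omega)$, the vector $E_n^*\phi$ decays faster than any power of $n$, so $\Pi_n\phi\to0$ in $H^1$. Lemma \ref{lem:cpt} therefore applies with $V_n=H^1_0\cap\ker\Pi_n$ and $f_n=\mathcal Gq_n$.

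If $\lambda=\infty$, then $z_n\to0$ in $L^2L^2$. Otherwise $z_n\to p$, where $p$ solves \eqref{forced} with $f=\mathcal Gq$. Let $\bar q(t)$ solve \eqref{alg} for $p(t)$. It is bounded and belongs to $H^1_{\rm loc}(0,T)$. It remains to prove that $q=\bar q$. Then $p$ solves \eqref{loop}, and Lemma \ref{lem:tr} gives the result with $K=K_n$ for large $n$.

\smallskip\noindent\textbf{Step 4. Identification of $q$.} Put $\bar r_n=E_n\bar q$ and $w_n=r_n-\bar r_n$. Testing the closed-loop equation with $w_n$ gives
\begin{equation}\label{test}
\langle r_n',w_n\rangle+\lambda_n\langle z_n\partial_1z_n,w_n\rangle+(q_n-\mathcal Sp_n)\cdot(q_n-\bar q)=0 .
\end{equation}
Multiply by $0\le\varrho\in C_c^\infty(0,T)$ and integrate. The first term equals $\frac12\frac d{dt}\|w_n\|^2+\langle\bar r_n',w_n\rangle$. Its contribution tends to zero, because $w_n$ and $\bar r_n'$ tend to zero in $L^2_{\rm loc}(0,T;L^2)$.

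Since $\langle r_n\partial_1r_n,r_n\rangle=0$, the convection term splits as
\[
\langle z_n\partial_1z_n,w_n\rangle=\langle p_n\partial_1p_n,w_n\rangle+\tfrac12\langle\partial_1p_n,r_n^2\rangle+\langle p_n,r_n\partial_1\bar r_n\rangle-\langle r_n\partial_1r_n,\bar r_n\rangle .
\]
The first two terms are bounded by $\|z_n\|\|\nabla p_n\|(\|w_n\|_{L^\infty}+\|r_n\|_{L^\infty})$, which tends to zero in $L^1(0,T)$.

For the third term, let $\bar S_j$ be the profile built from $\bar q$. Then
\[
r_n\partial_1\bar r_n=n^{1/3}\sum_j\vartheta_j^2\,(S_j\bar S_j')(nx_1)+O(n^{-2/3}|q_n|).
\]
The function $S_j\bar S_j'$ is odd and periodic, so it has a bounded primitive. One integration by parts bounds the third term by $Cn^{-2/3}|q_n|\|\nabla p_n\|$, which also tends to zero in $L^1(0,T)$.

For the last term, we compute
\[
S_jS_j'=\tfrac12a_jb_j\sin s+\tfrac12a_j^2\sin2s-\tfrac32a_jb_j\sin3s+b_j^2\sin4s .
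\]
So $S_jS_j'\bar S_j$ has mean $\frac14(a_jb_j\bar a_j-a_j^2\bar b_j)$. As $\int\vartheta_j^3=4$,
\[
\langle r_n\partial_1r_n,\bar r_n\rangle=\Lambda(q_n)\cdot\bar q+O(n^{-1}|q_n|^2).
\]

Finally, $-\Lambda(q_n)\cdot\bar q=\Lambda(q_n)\cdot(q_n-\bar q)$ is bounded in $L^1(0,T)$, and $\mathcal Sp_n\to\mathcal Sp$ in $L^2(0,T)$. So \eqref{test} yields
\[
\int_0^T\varrho\,\big(q_n+\lambda\Lambda(q_n)-\mathcal Sp\big)\cdot(q_n-\bar q)\,dt\to0 .
\]
By \eqref{mono}, $q_n\to\bar q$ in $L^2_{\rm loc}(0,T)$. Hence $q=\bar q$.
\end{proof}

\begin{Theorem}[linear feedback suffices]\label{th:linear}
For every $\nu_0\in\R$ and every steady state $y_s$, the following are equivalent:
\begin{itemize}
\item[(a)] the state $Z=0$ is globally stabilizable by an admissible feedback;
\item[(b)] assumption {\rm(H)} holds;
\item[(c)] property {\rm(L)} holds.
\end{itemize}
\end{Theorem}

\begin{proof}
The constant path shows that (a) implies (b). Propositions \ref{pr:ridge} and \ref{pr:lin} show that (b) implies (c). If (c) holds, apply its estimate to the data $\epsilon z_0$, divide by $\epsilon$, and let $\epsilon\to0$. This shows that $\Ac+K$ is exponentially stable, so (a) holds with $\Phi=K$.
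\end{proof}

Together with Theorems \ref{th:stable} and \ref{th:barrier}, this answers our question.

\begin{Corollary}[sharp threshold]
The following are equivalent:
\begin{itemize}
\item[(a)] $\nu_0\ge-\eta\mu_D$;
\item[(b)] for every $f_s\in L^2$, every steady state has property {\rm(R)};
\item[(c)] for every $f_s\in L^2$, every steady state has property {\rm(L)}.
\end{itemize}
\end{Corollary}

\subsection{Finite element approximation}
Let $V_h\subset H^1_0$ be finite-dimensional spaces with $\operatorname{dist}_{H^1}(\phi,V_h)\to0$ as $h\to0$, for all $\phi\in C_c^\infty(\Omega)$. The semi-discrete closed loop for $z_h(t)\in V_h$ is
\begin{equation}\label{fem}
\langle z_h',\phi_h\rangle=\langle\Ac z_h-z_h\partial_1z_h+Kz_h,\phi_h\rangle\quad\text{for all }\phi_h\in V_h .
\end{equation}

\begin{Theorem}[uniform global stability]\label{th:fem}
Assume {\rm(H)}, let $\omega>0$, and let $K$ be a linear feedback with a global rate larger than $\omega$. There are $h_0,M>0$ such that every solution of \eqref{fem} with $h<h_0$ satisfies $\|z_h(t)\|\le Me^{-\omega t}\|z_h(0)\|$ for all $t\ge0$.
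\end{Theorem}

\begin{proof}
Insert the factor $\lambda$ in front of the convection term. Estimate \eqref{energy} holds uniformly in $h$ and $\lambda$. Let $h_n\to0$. By Lemma \ref{lem:cpt} with $V_n=V_{h_n}$, normalized solutions converge to zero or to a solution of \eqref{loop} with $F=K$. Apply Lemma \ref{lem:tr}, taking for $\mathcal F_n$ the norms of all solutions with $h<1/n$.
\end{proof}

\section{The one-dimensional problem}\label{sec:1d}

Let $\Omega=(0,L)$ and $\Oc=(\ell_1,\ell_2)$, where $0<\ell_1<\ell_2<L$. For $\xi\ge0$, let $Z^0_\xi$ and $Z^L_\xi$ be the maximal solutions of the ordinary differential equation $\Ac Z=ZZ'$ with
\[
Z^0_\xi(0)=0,\quad(Z^0_\xi)'(0)=-\xi,\qquad Z^L_\xi(L)=0,\quad(Z^L_\xi)'(L)=-\xi .
\]
The symmetry $y(x)\mapsto-y(L-x)$ exchanges the two problems, so we mostly discuss the first.

\begin{Lemma}\label{lem:shoot}
The solution $Z=Z^0_\xi$ is bounded below. Either it exists on $[0,L]$, or it tends to $+\infty$ at the end of its interval of existence. If $R=\sqrt{2\eta\xi}$ is large, then it exists on $[0,L]$, is non-positive, and satisfies $Z\le-R/2$ on $[2\eta/R,L]$.
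\end{Lemma}

\begin{proof}
Integration gives
\[
\eta Z'=\tfrac12Z^2+y_sZ+\nu_0\int_0^xZ-\tfrac12R^2 .
\]
In particular, $Z$ can be continued as long as it stays bounded. At a point where $|Z(x)|=\max_{[0,x]}|Z|$, we have $\eta Z'\ge Z^2/2-C|Z|-R^2/2$. This is positive if $|Z|\ge R_0:=2R+4C$. So if $|Z|$ reaches $R_0$, it first does so with $Z=R_0$, and $Z$ increases from then on. This proves the first two claims.

Let $R$ be large. Until $|Z|$ reaches $R_0$, we have $\eta Z'\le-R^2/4$ wherever $|Z|\le R/2$. Hence $Z$ falls to $-R/2$ within the distance $2\eta/R$, and it cannot return above that level.
\end{proof}

\begin{Theorem}[criterion in one dimension]\label{th:1d}
For every $\nu_0\in\R$ and every steady state $y_s$, the following are equivalent:
\begin{itemize}
\item[(a)] property {\rm(R)} holds;
\item[(b)] for every $\xi\ge0$, $Z^0_\xi$ exists on $[0,\ell_1]$ and $Z^L_\xi$ exists on $[\ell_2,L]$;
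\item[(c)] property {\rm(L)} holds.
\end{itemize}
\end{Theorem}

\begin{proof}
Clearly (c) implies (a). Suppose that (b) fails, say because $Z=Z^0_\xi$ blows up at $\Gamma\le\ell_1$. Then $\xi>0$, so $Z<0$ near $0$. Take $z_0=-Z_-$, extended by zero. Lemma \ref{lem:comp} gives $z(t)\le Z$ on $(0,\Gamma)$ for every control, so (a) fails. It remains to show that (b) implies (H).

\smallskip\noindent\textbf{Step 1. The path.} Join $Z^0_\xi|_{[0,\ell_1]}$ and $Z^L_\xi|_{[\ell_2,L]}$ by cubic Hermite interpolation on $\Oc$. This gives a path of controlled steady states that starts at $0$ and is $C^1$ in $\xi$ with values in $H^2$.

Let $\delta=(\ell_2-\ell_1)/5$. For large $\xi$, Lemma \ref{lem:shoot} lets us choose $Z\in H^2$ with the same values outside $\Oc$, of class $C^2$ on $\overline\Oc$, such that
\[
Z\le-1\ \text{ on }[\ell_1,\ell_1+2\delta],\qquad Z\ge1\ \text{ on }[\ell_2-2\delta,\ell_2].
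\]
The segment from the interpolant to $Z$ consists of controlled steady states. We show that, for suitable $\xi$ and $k\ge\|U(Z)\|_{L^\infty}$, the feedback $\Phi(w)=-k\ind_\Oc w$ globally stabilizes $Z$.

\smallskip\noindent\textbf{Step 2. One-sided bounds.} Let $w$ solve \eqref{Philoop}, and put $z=Z+w$ and $\Gamma=\ell_1+2\delta$. On $(0,\Gamma)$, the control $U(Z)-k\ind_\Oc(z-Z)$ is non-positive wherever $z\ge0$. Choose $C_1$ with $|\Ac(\Gamma-x)^{-1}|\le C_1(\Gamma-x)^{-3}$ on $(0,\Gamma)$. Let $\beta$ solve $L^2\beta'=C_1\beta-\beta^2$, with $\beta(0)\geq C_1$ large.

Lemma \ref{lem:comp} applies to $W=\beta(t)/(\Gamma-x)$, and $\beta(t)\to C_1$. Hence eventually $z\le2C_1/\delta$ on $[0,\ell_1+\delta]$. A symmetric lower bound holds on the right. So for large $t$, the drift $c=y_s+Z+w/2=y_s+(Z+z)/2$ satisfies
\begin{equation}\label{drift}
c\le C_2-|Z|/2\ \text{ on }[0,\ell_1+\delta],\qquad c\ge-C_2+|Z|/2\ \text{ on }[\ell_2-\delta,L],
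\end{equation}
where $C_2\geq\|y_s\|_{L^\infty}$ is independent of $\xi$, $k$ and $w$. The drift $y_s+Z$ of the linearized equation satisfies \eqref{drift} too.

\smallskip\noindent\textbf{Step 3. Decay.} Choose a positive $m\in C^2[0,L]$ that is constant on $[\ell_1+\delta,\ell_2-\delta]$, with $m'>0$ to the left of this interval and $m'<0$ to the right. We take $m''$ so negative at $0$ and $L$ that
\[
g:=\eta m''+C_2|m'|+(1-\nu_0)m
\]
is negative at both points. By Lemma \ref{lem:shoot}, we can fix $\xi$ so large that $g\le|Z||m'|/2$ outside $\Oc$. Then fix $k$ so large that also $g\le km$ in $\Oc$. Applying \eqref{kato} to $\pm w$ and using \eqref{drift}, we obtain for large $t$
\[
\frac d{dt}\int m|w|\le\int|w|\big(\eta m''+cm'-\nu_0m-k\ind_\Oc m\big)\le-\int m|w| .
\]
As in \eqref{ehr}, it follows that $\|w(t)\|\to0$. For the linearized equation the same inequality holds for all $t\ge0$, and it gives exponential stability. Thus (H) holds, and Theorem \ref{th:linear} gives (c).
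\end{proof}

\begin{Corollary}[the unforced equation]
Let $d=1$ and $f_s=0$. For every $\nu_0\in\R$, every steady state has property {\rm(L)}.
\end{Corollary}

\begin{proof}
We may shrink $\Oc$ to an interval. For $\nu_0\ge0$, use Theorems \ref{th:stable} and \ref{th:linear}. Let $\nu_0<0$. A solution of the stationary equation satisfies $\eta(Y'+\nu_0)'=Y(Y'+\nu_0)$, so $Y'+\nu_0$ keeps its sign. Since $y_s'$ vanishes somewhere, $y_s'<-\nu_0$ on $[0,L]$.

The solution $Y=y_s+Z^0_\xi$ therefore has $Y'(0)<-\nu_0$, and hence $Y(x)\le-\nu_0x$ as long as it exists. By Lemma \ref{lem:shoot}, it does not blow up. The same holds for $Z^L_\xi$ by symmetry, so Theorem \ref{th:1d} applies.
\end{proof}

\end{document}
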